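# Between Collapse and Exact Balance: A Sharp Congestion Law for Mixture of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the congestion price in mean field routing affects what the experts of a Mixture-of-Experts (MoE) layer learn. Suppose that, up to a mismatch $\eta$, the tokens form $N$ equally large domains, with losses that agree to within $1/\beta$ inside each domain. Let $N$ smooth experts, each with $d$ parameters, be trained at inverse temperature $\beta$ under linear congestion $\lambda=\Lambda N$. We prove that at every second-order stationary point the experts can be matched one-to-one with the domains so that their mean squared gradient is
$$O\big(d/\beta+1/\Lambda+\eta\sqrt{\Lambda}\big).$$
The constant does not depend on $N$, and no convexity, separation or overparameterization is assumed. Each of the three terms is attained by local minima of quadratic experts. Thus weak congestion and exact load balancing both admit local minima with constant error, however small $\eta>0$ is. At low temperature the best congestion level in the worst case is $\lambda\asymp N\eta^{-2/3}$, with error $\Theta(\eta^{2/3})$.

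## 1. Introduction

Large language models use MoE layers to add parameters without adding computation per token. The added parameters help only if different experts learn different things, and since experts learn from the tokens they receive, a poor early division of the data can persist. Practical routers therefore push expert loads toward equality, either with a penalty [5] or with an exact constraint [10]. Sen [19] described the penalized approach as a mean field game in which tokens pay a congestion price of strength $\lambda$, and showed that the equilibrium exists and is unique for fixed quality scores. That work also reports that the trained experts specialize by domain without supervision. Its theory does not address this observation, because the scores change when the experts are trained. It also gives no rule for choosing $\lambda$ to help the experts learn.

Results on clustering suggest making $\lambda$ as large as possible. Without balancing, mixture objectives have bad local optima [8, 16]. With exact balancing and exactly equal clusters, a noise-averaged $k$-means objective has none [11]. We show that this suggestion fails once the domain sizes are slightly unequal. An exact constraint can pass one half-sized domain's mismatch along a chain, leaving every expert between two domains. A finite price breaks long chains.

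We make three contributions: **(1)** a bound on all approximately stable points of equilibrium training, uniform in the number of experts, for both linear and capacity-aware costs; **(2)** local minima that match each term of the bound for the linear cost; and **(3)** the resulting optimal congestion level, with guarantees for the training loss and for gradient descent from almost every initialization.

## 2. Expert Training in a Mean Field Game

Consider $T$ tokens and $N$ experts with parameters $w=(w_1,\dots,w_N)$, $w_i\in\mathbb R^d$. Token $t$ has a $C^2$ loss $\ell_t:\mathbb R^d\to\mathbb R$ and a routing distribution $p_t\in\Delta^N$. Its quality scores are $q_t(i)=-\ell_t(w_i)$. The load is $\rho=\frac1T\sum_tp_t$.

Following [19], expert $i$ charges $C(\rho)_i=\lambda\max(0,\rho_i-\pi_{\lim})$. The **linear cost** has $\pi_{\lim}=0$, and we then set $\gamma=0$. The **capacity-aware cost** has $\pi_{\lim}=(1+\gamma)/N$ with $\gamma\ge0$. We write
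$$\Lambda=\lambda/N,\qquad r_i=N\rho_i,\qquad \alpha=\gamma+1/\Lambda .$$
The potential of the game is
$$\Phi(w,p)=\frac1T\sum_{t,i}p_t(i)\Big[\ell_t(w_i)+\frac1\beta\log p_t(i)\Big]+\frac\lambda2\sum_i\max(0,\rho_i-\pi_{\lim})^2,$$
and the experts are trained on $F(w)=\min_p\Phi(w,p)$.

At $\lambda=0$ this is the competitive objective of [6] with uniform gate weights. By $\Lambda=\infty$ we mean that the last term is replaced by the constraint $r_i=1$ for all $i$. This is the objective of Sinkhorn EM [13], whose low-temperature limit uses balanced assignments as in [10, 11].

**Proposition 1 (Equilibrium).** *Let $0<\Lambda<\infty$. The minimizer of $\Phi(w,\cdot)$ is unique and is the mean field equilibrium $p_t=\mathrm{softmax}(\beta[q_t-C(\rho)])$. The function $F$ is $C^1$, with $\nabla_iF=\frac1T\sum_tp_t(i)\nabla\ell_t(w_i)$.*

*Suppose also that $|\ell_t(w_i)-\ell_t(w_j)|\le1$ for all $t,i,j$, and let $A=\{i:\rho_i\ge\pi_{\lim}\}$. Then $r_i\le1+\alpha$ for all $i$, $|r_i-1|\le\alpha$ for $i\in A$, and $\sum_i|r_i-1|\le2\alpha N$.*

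**Definition 2 (Stable Point).** *A configuration $w$ is $\varepsilon$-stable if $\frac1N\sum_i\|N\nabla_iF(w)\|^2\le\varepsilon^2$ and, for every $v\in\mathbb R^{Nd}$,*
$$\limsup_{s\to0}\frac{F(w+sv)+F(w-sv)-2F(w)}{s^2}\ \ge\ -\frac{\|v\|^2}{N}.$$

Local minimizers and second-order stationary points are $0$-stable. The factors of $N$ reflect that each expert receives about $1/N$ of the batch.

## 3. Theoretical Analysis

All proofs are in Appendix B. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

**Definition 3 (Assumptions).** *The experts lie in a set $\mathcal W\subseteq\mathbb R^d$ on which the following hold.*

*(A1) **Scale:** for all $t$ and $u,u'\in\mathcal W$, we have $|\ell_t(u)-\ell_t(u')|\le1$, $\|\nabla\ell_t(u)\|\le1$ and $\nabla^2\ell_t(u)\preceq I$.*

*(A2) **Domains:** there are disjoint nonempty sets of tokens $D_1,\dots,D_N$ such that $|\ell_t-\ell_{t'}|\le\delta$ and $\|\nabla\ell_t-\nabla\ell_{t'}\|^2\le\delta$ on $\mathcal W$ whenever $t,t'$ lie in the same set.*

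Any finite bounds in (A1) can be reduced to $1$ by rescaling the losses and parameters. Some tokens may belong to no domain. Different domains may have identical losses, so a source with about $jT/N$ tokens counts as $j$ domains.

Let $L_k$ be the average of $\ell_t$ over $D_k$, and let $m_k=N|D_k|/T$. The **mismatch** and the **specialization error** are
$$\eta=\frac1N\sum_k\max(0,1-m_k),\qquad \Gamma(w)=\min_{\sigma\in S_N}\frac1N\sum_k\|\nabla L_k(w_{\sigma(k)})\|^2 .$$
The mismatch accounts for both unequal domain sizes and outliers. A small $\Gamma$ means that almost every domain has its own expert, which is nearly stationary for that domain alone. For **quadratic experts**, $\ell_t(u)=\frac12\|u-z_t\|^2$, it is the squared Wasserstein distance between the experts and the domain means. Under (A1), $\Gamma\le1$.

**Theorem 4 (Specialization at Every Stable Point).** *Assume (A1)–(A2), $\beta\delta\le1$ and $0<\Lambda<\infty$. Every $\varepsilon$-stable $w\in\mathcal W^N$ satisfies*
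$$\Gamma(w)\ \lesssim\ \varepsilon^2+\frac d\beta+\frac1\Lambda+\eta\sqrt\Lambda+\gamma^2\Lambda .$$

Neither $N$ nor $T$ appears. In particular, the permitted temperature, within-domain variation and mismatch do not shrink as experts are added.

The proof uses stability to show that an inexpensive rerouting of tokens cannot change the expert gradients much. Spectral sparsification transfers this property to a routing supported on a forest. On the forest we construct one complex-valued rerouting that tests all experts at once. The error then comes from the few places where the forest branches or the loads fail to match.

**Theorem 5 (Matching Local Minima).** *For the linear cost, there are instances with quadratic experts that satisfy (A1)–(A2) with $\delta=0$ and have local minimizers $w\in\mathcal W^N$ of $F$ as follows.*

*(a) For every $d$, $\beta$ and $\Lambda$: the mismatch is $0$ and $\Gamma(w)\gtrsim\min(1,d/\beta)$.*

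*(b) For every $\Lambda\in(0,\infty)$ and all sufficiently large $\beta$: the mismatch is $0$ and $\Gamma(w)\gtrsim\min(1,1/\Lambda)$.*

*(c) For every $\Lambda\in[1,\infty]$, every $\eta\in(0,\frac12]$ and all sufficiently large $\beta$: the mismatch is at most $\eta$ and $\Gamma(w)\gtrsim\min(1,\eta\sqrt\Lambda)$.*

To combine the two theorems, take an instance with linear cost, $\delta=0$ and mismatch at most $\eta$. Take the supremum of $\Gamma$ over its local minimizers in $\mathcal W^N$, and then the upper limit as $\beta\to\infty$. Let $\Gamma^*(\Lambda,\eta)$ be the supremum of this quantity over all such instances, of any size.

**Corollary 6 (Two-Thirds Law).** *For $\Lambda\in(0,\infty]$ and $\eta\in(0,\frac12]$,*
$$\Gamma^*(\Lambda,\eta)\asymp\min\Big\{1,\ \frac1\Lambda+\eta\sqrt\Lambda\Big\}.$$
*Hence $\inf_\Lambda\Gamma^*(\Lambda,\eta)\asymp\eta^{2/3}$, and $\lambda=N\eta^{-2/3}$ attains this order.*

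**Corollary 7 (Loss and Gradient Descent).** *Assume the hypotheses of Theorem 4.*

*(a) Suppose $L_k-\inf_{\mathcal W}L_k\le\kappa\|\nabla L_k\|^2$ on $\mathcal W$ for every $k$. Then every $w\in\mathcal W^N$ satisfies*
$$F(w)-\inf_{\mathcal W^N}F\le\kappa\,\Gamma(w)+\eta+2\delta+\frac{\log N}{\beta}.$$

*(b) Suppose the cost is linear, the losses are real analytic, and $\mathcal W$ is bounded, open and convex. Suppose $u-s\nabla\ell_t(u)\in\mathcal W$ for all $t$, $u\in\mathcal W$ and $s\in[0,1]$. Then for each sufficiently small step size, gradient descent on $F$ converges from almost every point of $\mathcal W^N$, and its limit satisfies Theorem 4 with $\varepsilon=0$.*

Both parts apply to quadratic experts when $\mathcal W$ is an open ball of diameter one containing the data. The initial experts may be arbitrarily close to one another.

## 4. Worst-Case Instances

We describe the instances behind Theorem 5. Token masses are in units of $T/N$, and $\mathbf e_0,\mathbf e_1,\dots$ are orthonormal vectors. The last two instances are shown before a constant rescaling that enforces (A1).

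**Collapse.** Place unit masses at the $N=2d$ points $\pm R\mathbf e_j$, $1\le j\le d$, where $R^2=\min(1/5,\,d/(2\beta))$. Put all experts at the origin. At this temperature the router responds too weakly for them to separate.

**A missing expert.** Let $n=\lceil\Lambda\rceil$ and $N=2n+1$. Place unit masses at $0,\mathbf e_1,\dots,\mathbf e_n$, and $n$ identical unit domains at $3\mathbf e_0$. For $1\le j\le n$, expert $j$ sits at $\frac n{n+1}\mathbf e_j$ and serves $\mathbf e_j$ together with a $1/n$ share of the origin. The other $n+1$ experts sit at $3\mathbf e_0$ and share its mass equally. The overload is spread so thinly that no token gains by crossing to the side with the spare expert.

**A shifted chain.** Let $N=\lceil1/(2\eta)\rceil$ and $n=\min(N,\lfloor\sqrt\Lambda\rfloor)$. Place masses $\frac12,1,\dots,1,\frac12$ at $\mathbf e_0,\dots,\mathbf e_n$. For $1\le i\le n$, expert $i$ sits at $\frac12(\mathbf e_{i-1}+\mathbf e_i)$ and takes mass $\frac12$ from each of these two points. Add unit masses at $\mathbf e_{n+1},\dots,\mathbf e_N$, each with an expert on it. Treating the mass at $\mathbf e_n$ as outliers gives mismatch $1/(2N)$. Under exact balancing the chain contains every expert.

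Table 1: The three local minima. The last two rows give limits as $\beta\to\infty$.

| Instance | Cause | Mismatch | $\Gamma$ |
|---|---|---|---|
| Collapse | $\beta$ too small | $0$ | $R^2$ |
| Missing expert | $\lambda$ too small | $0$ | $\ge 9/N$ |
| Shifted chain | $\lambda$ too large | $1/(2N)$ | $\ge n/(2N)$ |

These errors also appear in the loss. The missing-expert configuration has average loss at least $1/(8N)$, while a balanced configuration has loss zero. The chain has average loss $n/(4N)$. Moving its experts to $\mathbf e_1,\dots,\mathbf e_{n-1}$ and $\frac12(\mathbf e_0+\mathbf e_n)$ gives a balanced configuration with loss $1/(4N)$.

## 5. Related Work

Sen [19] and Mouzouni [14] study routing as a congestion game. We use the game of [19] and analyze the nonconvex problem obtained when the experts are also optimized. Chen et al. [4] prove specialization for a particular architecture and data model. Candocia et al. [3] study linear experts and report that a balancing penalty can reduce training success.

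The closest landscape result is Theorem 4 of Luo and Mixon [11]. For exactly balanced mixtures, they show that every local minimizer of the balanced $k$-means objective is global, where the objective is averaged over the noise with the assignment held fixed. Our Theorem 4 treats the actual batch objective, general smooth losses, positive temperature, unequal masses and approximate stationarity, uniformly in $N$. Theorem 5(c) shows that exact balancing admits no uniform guarantee of this kind. Mena et al. [13] prove convergence results for Sinkhorn EM with two Gaussian components, and Mena [12] reports its advantage over EM with many components.

The collapse instance is the classical instability threshold of deterministic annealing [18]. The missing-expert instance is a diluted form of the bad optima in [8, 16]. To our knowledge, the $\eta\sqrt\Lambda$ term and the two-thirds law are new.

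Our main external tool is the sparsification theorem of Lau, Wang and Zhou [9], which builds on [2, 7, 17]. Complex flows with prescribed moduli also appear in the theory of nowhere-zero flows [20].

## 6. Conclusion

We determined, up to constants, how the congestion price controls the worst local minimum of equilibrium training. A low price lets some domains go without an expert, and a high price lets a small mismatch displace many experts. An intermediate price limits both effects, uniformly in the number of experts.

**Limitations and Future Directions.** Our router scores experts by their true losses, and the objective uses the expected loss of one sampled expert. Gates of limited capacity, averaged expert outputs and Top-$k$ routing are not covered. The condition $\beta\delta\le1$ leaves a term of order at least $d\delta$ in the bound, so large experts require tight domains. We do not show that the term $\gamma^2\Lambda$ is sharp, and Corollary 7 gives no convergence rate.

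## Appendix A. Algorithm

The training procedure in Corollary 7(b), with step size $h$, repeats the following steps.

1. Set $q_t(i)=-\ell_t(w_i)$.
2. Compute the equilibrium $p$ by minimizing the strictly convex function $\Phi(w,\cdot)$.
3. Update $w_i\leftarrow w_i-\frac hT\sum_tp_t(i)\nabla\ell_t(w_i)$ for every $i$.

By Proposition 1, this is gradient descent on $F$.

## Appendix B. Proofs

### B.1. Proof of Proposition 1

The entropy makes $\Phi(w,\cdot)$ strictly convex and forces its minimizer into the interior. The first-order conditions give the softmax formula, and Danskin's theorem gives the formula for $\nabla F$.

If $C(\rho)_i-C(\rho)_j>1$, then $p_t(i)<p_t(j)$ for every $t$. This gives $\rho_i<\rho_j$, hence $C(\rho)_i\le C(\rho)_j$, a contradiction. So any two prices differ by at most $1$.

For the linear cost, this says $|r_i-r_j|\le1/\Lambda$. The $r_i$ have mean $1$, so $|r_i-1|\le\alpha$. For the capacity-aware cost, some expert has $r_j\le1$ and price zero. Hence $r_i\le1+\gamma+1/\Lambda$ for all $i$, while $r_i\ge1$ on $A$. In both cases $\sum_i|r_i-1|=2\sum_i\max(0,r_i-1)\le2\alpha N$. ∎

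### B.2. Proof of Theorem 4

Since $\Lambda\alpha\ge1$, we have $\alpha\le\Lambda\alpha^2\le2/\Lambda+2\gamma^2\Lambda$. As $\Gamma\le1$, we may therefore assume $\alpha\le1$. Then $\Lambda\ge1$ and $r_i\le2$, and we may also assume $\eta<\frac12$.

**Step 1: From tokens to domains.** Let $\mathcal K=\{k:m_k\ge\frac12\}$, which is nonempty. Matrices below have rows in $\mathcal K$ and one column per expert. We identify an entry $e=(k,i)$ with an edge of a bipartite graph. Define
$$M_{ki}=\frac1{|D_k|}\sum_{t\in D_k}p_t(i)>0,\qquad c_i=\sum_kM_{ki},\qquad g_{ki}=\nabla L_k(w_i).$$
The rows of $M$ sum to $1$, and $\|g_{ki}\|\le1$. For a matrix $f$, write
$$f_{\cdot i}=\sum_kf_{ki},\qquad (Gf)_i=\sum_kf_{ki}\,g_{ki}.$$
Let $Z$ be the space of real matrices with zero row sums.

Set $\omega_t=1/|D_k|$ if $t\in D_k$ with $k\in\mathcal K$, and $\omega_t=0$ otherwise. Then $0\le\omega_t\le2N/T$. In the sum $\sum_t|\omega_t-N/T|$, tokens outside all domains contribute $\sum_{k=1}^N(1-m_k)$. Domain $k$ contributes $|1-m_k|$ if $k\in\mathcal K$, and $m_k\le|1-m_k|$ otherwise. So the sum is at most $2\eta N$.

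Put $\xi_i=\sum_t|\omega_t-N/T|\,p_t(i)$. Since $c_i=\sum_t\omega_tp_t(i)$, we have $|c_i-r_i|\le\xi_i\le r_i\le2$. Proposition 1 now gives
$$c_i\le4,\qquad \sum_i\xi_i\le2\eta N,\qquad |c_i-1|\le\alpha+\xi_i\quad(i\in A),\tag{1}$$
$$U:=\sum_i|c_i-1|\le2(\alpha+\eta)N.\tag{2}$$

By (A2), $(GM)_i$ is within $c_i\sqrt\delta$ of $\sum_t\omega_tp_t(i)\nabla\ell_t(w_i)$. That vector is within $\xi_i$ of $N\nabla_iF$. Hence
$$\|GM\|^2\lesssim N(\varepsilon^2+\delta+\eta).\tag{3}$$

We next show that every $f\in Z$ satisfies
$$\|Gf\|^2\le Q_M(f):=\frac{45}\beta\sum_e\frac{f_e^2}{M_e}+3\Lambda\sum_{i\in A}f_{\cdot i}^2.\tag{4}$$
Let $h_t(i)=f_{ki}/m_k$ for $t\in D_k$ with $k\in\mathcal K$, and let $h_t=0$ otherwise. For small $|s|$, the routing $p+sh$ is feasible. So $F(w+sv)\le\Phi(w+sv,p+sh)$, with equality at $s=0$.

This perturbation changes $r_i$ by $sf_{\cdot i}$. For $i\notin A$ the congestion term remains zero for small $|s|$. Taking symmetric second differences and using Definition 2 and (A1), we obtain
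$$-\|v\|^2\le2\|v\|^2+2\langle v,Gf\rangle+\frac N{\beta T}\sum_{t,i}\frac{h_t(i)^2}{p_t(i)}+\Lambda\sum_{i\in A}f_{\cdot i}^2.$$
The softmax formula and (A2) give $p_t(i)\ge\exp(-2\beta\delta)M_{ki}$ for $t\in D_k$. Since $\beta\delta\le1$ and $m_k\ge\frac12$, the third term on the right is at most $\frac{15}\beta\sum_ef_e^2/M_e$. Choosing $v=-Gf/3$ proves (4).

**Step 2: Reduction to a forest.** We use the following case of [9, Theorem 1.2].

> Let $a_1,\dots,a_m\in\mathbb R^n$ satisfy $\sum_ea_ea_e^\top\preceq I$, and let $\mathcal H\subseteq\mathbb R^m$ be a subspace of codimension at most $3n$. There is $s\in\mathbb R^m_{\ge0}$ with $O(n)$ nonzero entries such that $s-\mathbf 1\in\mathcal H$ and $\sum_es_ea_ea_e^\top\preceq2I$.

The form $Q_M$ is positive definite on $Z$. For each $v\in\mathbb R^{Nd}$ there is therefore $f^v\in Z$, linear in $v$, with
$$Q_M(f,f^v)=\langle v,Gf\rangle\quad\text{for all }f\in Z,$$
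where $Q_M(\cdot,\cdot)$ is the associated bilinear form. Taking $f=f^v$ and using (4) gives $Q_M(f^v)\le\|v\|^2$.

Define $a_e\in\mathbb R^{Nd}$ by $\langle a_e,v\rangle=\sqrt{45/(\beta M_e)}\,f^v_e$. Then $\sum_ea_ea_e^\top\preceq I$. Apply the quoted theorem with $n=Nd$ and put $M'_e=s_eM_e$. We choose $\mathcal H$ so that $M'$ has the same row and column sums as $M$ and $GM'=GM$. This takes at most $2N+Nd\le3n$ linear constraints.

Let $f\in Z$ be supported on the support of $M'$. Applying Cauchy–Schwarz to $Q_M(f,f^v)$ gives
$$\langle v,Gf\rangle^2\le Q_{M'}(f)\Big(\sum_es_e\langle a_e,v\rangle^2+3\Lambda\sum_{i\in A}(f^v_{\cdot i})^2\Big)\le3\,Q_{M'}(f)\|v\|^2,$$
where the sum defining $Q_{M'}$ runs over that support. Thus $\|Gf\|^2\le3Q_{M'}(f)$.

Consider the polytope of nonnegative matrices supported on the support of $M'$, with row sums $1$ and column sums $c_i$. Let $x$ be a vertex minimizing $\sum_ex_e/M'_e$. Its support is a forest, since a cycle would allow an alternating perturbation in both directions. Because $M'$ is feasible and $0\le x_e\le1$,
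$$\sum_e\frac{x_e^2}{M'_e}\le\sum_e\frac{x_e}{M'_e}\le|\operatorname{supp}M'|\lesssim Nd.$$
It follows that
$$\|Gf\|^2\lesssim\frac{Nd}\beta+\Lambda\sum_{i\in A}f_{\cdot i}^2\qquad\text{whenever }f\in Z\text{ and }|f_e|\le x_e\text{ for all }e.\tag{5}$$
The matrix $x-M'$ has zero row and column sums, and $\sum_e(x_e-M'_e)^2/M'_e=\sum_ex_e^2/M'_e-|\mathcal K|$. So $\|G(x-M')\|^2\lesssim Nd/\beta$. With (3) and $\delta\le1/\beta$, this gives
$$\|Gx\|^2\lesssim N(\varepsilon^2+d/\beta+\eta).\tag{6}$$

**Step 3: A complex flow.** Write $|a|_{\mathbb Z}$ for the distance from $a$ to the nearest integer. We construct a complex matrix $f$ with zero row sums such that
$$|f_e|=|x_e|_{\mathbb Z}\quad\text{for all }e,\qquad |f_{\cdot i}|=|c_i|_{\mathbb Z}\le|c_i-1|\quad\text{for all }i.\tag{7}$$

If real numbers $b_1,\dots,b_m$ have an integer sum, then each $|b_j|_{\mathbb Z}$ is at most the sum of the others. These lengths are therefore the sides of a possibly degenerate planar polygon. Equivalently, they are the moduli of complex numbers with sum zero.

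Apply this at row $k$ to the entries $x_{ki}$. Apply it at column $i$ to the entries $x_{ki}$ together with the extra number $-c_i$. Root each tree of the forest and work outward from the root. At each vertex, rotate its polygon so that the side belonging to the parent edge equals the value already assigned to that edge. There are no cycles, so no conflict arises, and (7) holds.

**Step 4: Tapering at the mismatch.** We claim that
$$\|Gf\|^2\lesssim N\big(d/\beta+\Lambda\alpha^2+\eta\sqrt\Lambda\big).\tag{8}$$
As $G$ is real, it suffices to bound $\|G\varphi\|^2$ for $\varphi=\operatorname{Re}f$ and $\varphi=\operatorname{Im}f$. In either case $\varphi\in Z$ and $|\varphi_e|\le x_e$. By (1) and (7), $|\varphi_{\cdot i}|\le\alpha+\xi_i$ for $i\in A$.

Orient $(k,i)$ toward $i$ if $\varphi_{ki}>0$, and toward $k$ if $\varphi_{ki}<0$. This gives an acyclic flow that is conserved at every row. Decompose it into weighted directed paths, running from columns with negative sum to columns with positive sum. The paths with an end at $i$ have total weight $|\varphi_{\cdot i}|$. The paths that meet $i$ have total weight at most $\sum_k|\varphi_{ki}|\le c_i\le4$.

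Splitting paths into copies if needed, mark paths of total weight at most $\sum_i\xi_i\le2\eta N$, so that the unmarked paths with an end at any given $i\in A$ have total weight at most $\alpha$.

Let $J=\lceil\sqrt\Lambda\rceil$. On a marked path $i_0,k_1,i_1,\dots,k_m,i_m$, multiply the flow on both edges at $k_j$ by
$$\theta_j=\min\{1,\ j/J,\ (m+1-j)/J\}.$$
Leave the unmarked paths unchanged, and call the resulting matrix $\varphi'$. Then $\varphi'\in Z$. All paths cross a given edge in the same direction, so $|\varphi'_e|+|\varphi_e-\varphi'_e|=|\varphi_e|$.

Per unit weight, a marked path contributes $\theta_j-\theta_{j+1}$ to the column sum at $i_j$, where $\theta_0=\theta_{m+1}=0$. Each such contribution has size at most $1/J$, and their sizes add up to at most $2$. Let $b_i$ be the total contribution of the marked paths at column $i$. Then $|b_i|\le4/J$ and $\sum_i|b_i|\le4\eta N$, so
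$$\sum_{i\in A}(\varphi'_{\cdot i})^2\le\sum_{i\in A}(\alpha+|b_i|)^2\le2\alpha^2N+\frac{32\eta N}J.$$

At most $4J$ edges of each marked path were changed, so $\sum_e|\varphi_e-\varphi'_e|\le8J\eta N$. Each column contributes at most $4$ to this sum, which gives $\|G(\varphi-\varphi')\|^2\le32J\eta N$. Applying (5) to $\varphi'$ yields
$$\|G\varphi\|^2\lesssim\frac{Nd}\beta+\Lambda\alpha^2N+\eta N\Big(\frac\Lambda J+J\Big).$$
This proves (8).

**Step 5: A matching by majority vote.** Let $y_{ki}=x_{ki}/\max(1,c_i)$. At each vertex $\nu$, whether a row or a column, put $u_\nu=1-\sum_{e\ni\nu}y_e\ge0$. The rows contribute $\sum_i\max(0,c_i-1)$ and the columns contribute $\sum_i\max(0,1-c_i)$, so $\sum_\nu u_\nu=U$.

At $\nu$, make three independent draws. Each gives the incident edge $e$ with probability $y_e$, and a blank with probability $u_\nu$. Let $\tau_\nu$ be the probability of drawing three distinct edges. We claim that
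$$\sum_\nu\tau_\nu\le3U.\tag{9}$$

In the rooted forest, let $y_0$ be the weight of the parent edge of $\nu$, with $y_0=0$ at a root. Let $y_1,y_2,\dots$ be the weights of its child edges, and let $Y=\sum_{j\ge1}y_j=1-u_\nu-y_0$. Three distinct edges include two distinct child edges. A union bound over the three pairs of draws gives $\tau_\nu\le3(Y^2-\sum_{j\ge1}y_j^2)$. Therefore
$$\sum_{j\ge1}y_j(1-y_j)-y_0(1-y_0)=Y(1-y_0)-\sum_{j\ge1}y_j^2-y_0u_\nu\ \ge\ \frac{\tau_\nu}3-u_\nu.$$
Every edge is a child edge once and a parent edge once, so the left side sums to zero over $\nu$. This proves (9).

The probability that $e$ is drawn at least twice is $\tilde y_e=3y_e^2-2y_e^3$, the same at both of its endpoints. At a given vertex these events are disjoint. One of them occurs unless there is a blank or three distinct edges are drawn. Hence
$$1-3u_\nu-\tau_\nu\le\sum_{e\ni\nu}\tilde y_e\le1.$$
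So $\tilde y$ is doubly substochastic, and summing over the columns shows that its total mass is at least $N-6U$.

Add zero rows for $k\notin\mathcal K$. Then increase entries, by at most $6U$ in total, to obtain an $N\times N$ doubly stochastic matrix. By Birkhoff's theorem this matrix is an average of permutation matrices. All gradients have norm at most $1$ and $\tilde y_e\le3x_e^2$, so
$$N\,\Gamma(w)\le3\sum_ex_e^2\|g_e\|^2+6U.\tag{10}$$

**Step 6: Bounding the matched gradients.** Let $\mu_i$ be the $y$-mass of column $i$ outside its two largest entries. Making the three draws in order shows $\tau_i\ge(1-u_i)\mu_i^2$, so $\mu_i^2\le\tau_i+u_i$. The corresponding $x$-mass is at most $4\mu_i$. Put $\zeta_i=4\mu_i+|c_i-1|$. By (9) and $|c_i-1|\le3$,
$$\sum_i\zeta_i^2\lesssim U.\tag{11}$$

Fix a column $i$. Let $x_1,x_2$ be its two largest entries, with gradients $g_1,g_2$ and flow values $f_1,f_2$, padding with zeros if necessary. The definition of $\zeta_i$ and (7) give $|x_1+x_2-1|\le\zeta_i$ and $|f_1+f_2|\le\zeta_i$. With $\bar g=x_1g_1+(1-x_1)g_2$, it follows that
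$$\|\bar g\|\le\|(Gx)_i\|+2\zeta_i,\qquad |f_1|\,\|g_1-g_2\|\le\|(Gf)_i\|+2\zeta_i.$$
Now $x_1g_1=x_1\bar g+x_1(1-x_1)(g_1-g_2)$ and $x_1(1-x_1)\le|x_1|_{\mathbb Z}=|f_1|$. Thus
$$x_1\|g_1\|\le\|(Gx)_i\|+\|(Gf)_i\|+4\zeta_i.$$
Also $x_2\|g_2\|\le\|(Gx)_i\|+x_1\|g_1\|+\zeta_i$, and the remaining entries contribute at most $\zeta_i^2$ to $\sum_kx_{ki}^2\|g_{ki}\|^2$. Summing over $i$ and using (10) and (11), we get
$$N\,\Gamma(w)\lesssim\|Gx\|^2+\|Gf\|^2+U.$$
The theorem follows from (2), (6) and (8), since $\alpha\le\Lambda\alpha^2\le2/\Lambda+2\gamma^2\Lambda$ and $\eta\le\eta\sqrt\Lambda$. ∎

### B.3. Proof of Theorem 5

Let $\mathcal W$ be the open ball of radius $\frac12$ about the origin. Quadratic experts with data in $\mathcal W$ satisfy (A1).

**Part (a).** Take the collapse instance, and let
$$F_0(w)=-\frac1{\beta T}\sum_t\log\sum_i\exp(-\beta\ell_t(w_i))$$
be the objective without congestion. The congestion term is smallest at uniform load, and the routing at $w=0$ is uniform. Hence $F(w)-F(0)\ge F_0(w)-F_0(0)$.

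The data have mean zero and covariance $(R^2/d)I$. So $\nabla F_0(0)=0$ and
$$v^\top\nabla^2F_0(0)\,v=\frac{\|v\|^2}N-\frac\beta T\sum_t\operatorname{Var}_i\langle v_i,z_t\rangle\ge\Big(1-\frac{\beta R^2}d\Big)\frac{\|v\|^2}N\ge\frac{\|v\|^2}{2N},$$
where the variance is over a uniform index $i$. Thus $0$ is a local minimizer of $F$, and $\Gamma(0)=R^2$.

**A criterion at low temperature.** The other two instances lie in the closed ball of radius $3$. Dividing all points by $7$ and replacing $(\Lambda,\beta)$ by $(\Lambda/49,49\beta)$ places them in $\mathcal W$ and divides $F$ and $\Gamma$ by $49$. It therefore suffices to treat them as described in Section 4.

Index the distinct data points by $k$, and let $M_{ki}\ge0$ be the mass sent from $z_k$ to expert $i$. The row sums are fixed, and $r_i=M_{\cdot i}$. Without entropy, $N\Phi$ becomes
$$\Psi(w,M)=\frac12\sum_{k,i}M_{ki}\|w_i-z_k\|^2+\frac\Lambda2\sum_ir_i^2.$$
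Suppose $(w^*,M^*)$ satisfies the following conditions, where $G$ is defined using $g_{ki}=w_i^*-z_k$.

1. Every $r_i$ is positive, and $w_i^*$ is the centroid of the mass it receives.
2. The support of row $k$ is exactly the set of experts minimizing $\frac12\|w_i^*-z_k\|^2+\Lambda r_i$.
3. Every nonzero $f$ with zero row sums, supported on the support of $M^*$, satisfies $\sum_i\|(Gf)_i\|^2/r_i<\Lambda\sum_if_{\cdot i}^2$.

Conditions 1 and 2 are the KKT conditions with strict complementarity. The Hessian on the critical subspace is
$$\sum_ir_i\|v_i\|^2+2\langle v,Gf\rangle+\Lambda\sum_if_{\cdot i}^2,$$
which is positive definite by condition 3. So $(w^*,M^*)$ is a strict local minimizer of $\Psi$.

By convexity, $M^*$ is then the unique minimizer of $\Psi(w^*,\cdot)$. By compactness, the minimizers for $w$ near $w^*$ are near $M^*$. Hence $w^*$ is a strict local minimizer of $F_\infty=\frac1N\min_M\Psi$. Since $|F-F_\infty|\le(\log N)/\beta$ everywhere, the minimizers of $F$ on a small closed ball about $w^*$ converge to $w^*$ as $\beta\to\infty$. For large $\beta$ they are local minimizers of $F$, and their values of $\Gamma$ converge to $\Gamma(w^*)$.

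For $\Lambda=\infty$, impose $r_i=1$ and omit the terms containing $\Lambda$. The same argument applies if condition 3 is replaced by the requirement that the support of $M^*$ be a forest, since a forest carries no nonzero $f$ with zero row and column sums.

**Part (b).** Take the missing-expert instance. Condition 1 holds by construction. The loads are $1+1/n$ and $n/(n+1)$, so the two prices differ by at most $2\Lambda/n\le2$.

Each of $0,\mathbf e_1,\dots,\mathbf e_n$ uses exactly its nearest experts among the first $n$, with loss at most $\frac12$. Its loss at $3\mathbf e_0$ would be at least $\frac92$. The tokens at $3\mathbf e_0$ have zero loss and pay the lower price. This proves condition 2.

An admissible $f$ is supported on the rows of $0$ and $3\mathbf e_0$, and these rows use disjoint sets of columns. On the columns of $3\mathbf e_0$ we have $(Gf)_i=0$. If $\Lambda\le1$, then $n=1$ and $f$ vanishes on the row of $0$. If $\Lambda>1$, then on the columns of $0$ we have $\|(Gf)_i\|^2/r_i\le f_{\cdot i}^2$. Condition 3 follows in both cases.

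Every permutation matches one of the $n+1$ experts at $3\mathbf e_0$ to a domain at distance at least $3$. So $\Gamma(w^*)\ge9/(2n+1)\gtrsim\min(1,1/\Lambda)$.

**Part (c).** Take the shifted chain, with $T=2N$. All loads equal $1$, condition 1 holds, and the support is a forest. A chain point has loss $\frac14$ at an adjacent midpoint and at least $\frac34$ at every other expert. Each remaining point has zero loss only at its own expert. So condition 2 holds.

An admissible $f$ has $f_{k,k}=a_k$ and $f_{k,k+1}=-a_k$ for $1\le k<n$, and vanishes elsewhere. With $a_0=a_n=0$, for $1\le i\le n$,
$$f_{\cdot i}=a_i-a_{i-1},\qquad (Gf)_i=\tfrac12(a_i+a_{i-1})(\mathbf e_{i-1}-\mathbf e_i).$$
Cauchy–Schwarz gives $a_k^2\le\min(k,n-k)\sum_if_{\cdot i}^2$. For $f\ne0$ it follows that
$$\|Gf\|^2\le2\sum_ka_k^2\le\frac{n^2}2\sum_if_{\cdot i}^2<\Lambda\sum_if_{\cdot i}^2,$$
which is condition 3.

Each chain expert is at squared distance at least $\frac12$ from every data point. Since $N\le1/\eta$, we get $\Gamma(w^*)\ge n/(2N)\gtrsim\min(1,\eta\sqrt\Lambda)$. ∎

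### B.4. Proofs of Corollaries 6 and 7

**Corollary 6.** The upper bound follows from Theorem 4 and $\Gamma\le1$. The lower bound follows from Theorem 5(b) when $\Lambda<1$, from (b) and (c) when $1\le\Lambda<\infty$, and from (c) when $\Lambda=\infty$. The decreasing term $1/\Lambda$ and the increasing term $\eta\sqrt\Lambda$ both equal $\eta^{2/3}$ at $\Lambda=\eta^{-2/3}$. ∎

**Corollary 7(a).** Let $\ell_t^*=\inf_{\mathcal W}\ell_t$. Let $F_*$ be $\frac1T\sum_t\ell_t^*$ plus the congestion term at uniform load. Uniform load minimizes that term, so $F\ge F_*-(\log N)/\beta$ on $\mathcal W^N$.

Let $\sigma$ attain $\Gamma(w)$. Send the fraction $\min(1,1/m_k)$ of each token in $D_k$ to expert $\sigma(k)$. The remaining mass is $\eta$, and we use it to bring every load to $1/N$. For $t\in D_k$,
$$\ell_t(w_{\sigma(k)})-\ell_t^*\le\kappa\|\nabla L_k(w_{\sigma(k)})\|^2+2\delta.$$
The remaining mass has excess loss at most $1$ per unit, and the entropy term is nonpositive. Hence $F(w)\le F_*+\kappa\Gamma(w)+2\delta+\eta$. ∎

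**Corollary 7(b).** The minimizer of $\Phi(w,\cdot)$ is interior and has a positive definite Hessian in $p$. So $F$ is analytic by the implicit function theorem. Let $K\ge1$ bound $\|\nabla^2F\|$ on $\mathcal W^N$, and take a step size $h<1/K$. The new $w_i$ is a convex combination of the points $w_i-h\rho_i\nabla\ell_t(w_i)\in\mathcal W$. Thus $\mathcal W^N$ is forward invariant, and each step lowers $F$ by at least $\frac h2\|\nabla F\|^2$.

A bounded gradient descent sequence with this decrease property converges when the objective is analytic [1], and its limit is a critical point. On a forward invariant open convex set with $h<1/K$, the initial points converging to a critical point whose Hessian has a negative eigenvalue form a null set [15]. For almost every initialization, the limit is therefore $0$-stable. Assumptions (A1)–(A2) extend to the closure of $\mathcal W$ by continuity, so Theorem 4 applies to the limit. ∎
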